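\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}

\begin{document}
\title{The Optimal Robust Price of Anarchy of Permissionless Liquidity Provision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Optimal Robust Price of Anarchy of Liquidity Provision}
\institute{}
\maketitle

\begin{abstract}
When an automated market maker (AMM) shares its fees pro rata, $N$ identical liquidity providers (LPs) compete away all but a fraction $1/N$ of the monopoly profit. We determine how much of this loss any other mechanism can prevent. We allow every anonymous mechanism that needs no subsidy, has finitely many messages (or is continuous on a compact message space), and makes holding very many accounts unprofitable. LPs are identical and can fund any number of accounts. A mechanism is judged by its worst coarse correlated equilibrium, the usual benchmark for no-regret learning. Our main result is that the optimal price of anarchy of LP profits over all such mechanisms is exactly $\lfloor (N+2)^2/4\rfloor/(2N)$, or about $N/8$. The solution concept is essential: given an upper bound on $N$, one mechanism preserves almost the whole monopoly profit in every correlated equilibrium. We also find the optimal guarantee for the joint welfare of LPs and elastic traders when liquidity costs more at the margin than it benefits those traders, and we show that rebating adverse selection costs leaves the optimal profit guarantee unchanged. Finally, a cost on duplicate accounts of one third of an LP's fair share suffices to remove the loss, and for large $N$ no smaller fraction does.
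\end{abstract}

\section{Introduction}

An automated market maker (AMM) holds tokens deposited by liquidity providers (LPs) and pays them out of its trading fees. Deposits are costly, because the capital could be used elsewhere and because it is exposed to arbitrage. The latter cost is called \emph{Loss-Versus-Rebalancing} (LVR) \cite{lvr}. Ma and Crapis \cite{macrapis} observed that sharing fees pro rata turns liquidity provision into a contest. Each LP deposits more in order to take fees from the others, and $N$ identical LPs end up with a fraction $1/N$ of the profit of a monopolist.

This finding concerns one allocation rule, while a smart contract can implement many. It can cap the pool, auction positions, run lotteries, withhold fees, or ask the LPs how many of them there are and punish inconsistent answers. If it could recognize its users, it would admit each LP once and preserve the monopoly profit. A permissionless contract cannot tell whether two accounts have the same owner. We ask how much of the loss is due to this inability, and how much to the pro-rata rule.

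We keep the market of \cite{macrapis}, with identical LPs whose endowments do not bind, and let the designer choose the mechanism. It must treat accounts anonymously, need no subsidy, satisfy a continuity condition that is vacuous for finite message spaces, and make it unprofitable to hold very many accounts. It need not be proportional, monotone, or Sybil-proof, and it may depend on $N$. We evaluate it by its worst coarse correlated equilibrium (CCE). This is the robust version of the price of anarchy \cite{blum,roughgarden}. It assumes only that no LP would have done better by committing to one fixed position.

Our main result is that the best guarantee over all such mechanisms is the fraction
\begin{equation}\label{eq:gN}
g_N=\frac{2N}{\lfloor (N+2)^2/4\rfloor}<\frac{8}{N+4}
\end{equation}
of the monopoly profit. Every mechanism has a CCE in which the LPs earn at most this much. A simple mechanism, which offers identical slots and sets the deposit according to the number of slots taken, comes arbitrarily close in every CCE. Permissionlessness is therefore free for two or three LPs and costly from four onwards. With ten LPs the optimal guarantee is $56\%$, against $10\%$ under the pro-rata rule. With a hundred it is $7.7\%$, against $1\%$.

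We then locate the limits of this result. A designer who knows only an upper bound on $N$ loses at most a factor of two. If LPs play a correlated equilibrium, and in particular a Nash equilibrium, the loss can be made arbitrarily small. The best achievable guarantees for the two standard notions of no-regret play thus differ by a factor of order $N$. The loss also disappears when every account after an LP's first costs one third of that LP's fair share, and the constant one third is sharp for large $N$.

The other findings of \cite{macrapis} also have counterparts for optimal mechanisms. When the marginal unit of liquidity costs more than it benefits elastic traders, we compute the optimal guarantee for total welfare, and the pro-rata equilibrium matches it as $N$ grows. LVR rebates do not change the optimal profit guarantee. Among mechanisms that pay out all revenue and keep the pool open, they reduce the lowest achievable worst-case LVR less than proportionally, and they may raise it.

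Section 2 describes the market and Section 3 the mechanisms and the game. Section 4 states the main results, and Section 5 applies them to LVR rebates. All proofs are in the Appendix.

\subsection{Literature Review}

The linear loss was established for the pro-rata AMM in \cite{macrapis}, and for the Nash equilibrium of a fixed concave pro-rata game by Johnson et al.\ \cite{johnson}. It is a form of rent dissipation in the sense of Tullock \cite{tullock}. These papers analyze a given game, whereas we optimize over games.

The closest work on the design question is by Mazorra and Della Penna \cite{sybils}. They show that Sybil-proof sharing of a reward in dominant strategies can distribute exactly the fraction $N/2^{N-1}$, and they apply this bound to rebates for LPs in \cite{rebates}. Their observation that an additional account must halve the payment per account is one ingredient of our proof. They also give mechanisms with a unique and nearly efficient Nash equilibrium when the players know $N$, introduce costly identities, and pose a Bayesian version of the problem of maximizing the worst equilibrium. To our knowledge, the optimal guarantee for CCE was not known, even in order of magnitude.

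A related literature characterizes Sybil-proof rules, either axiomatically \cite{chen,leshno,pan} or within a parametric family of contests \cite{li}. We do not impose Sybil-proofness. Multiple accounts are simply among the strategies of the game.

Our proof starts from the duality between CCE and smoothness inequalities \cite{nadavroughgarden}. The idea of letting players use the dual variables as strategies is due to Hart and Schmeidler \cite{hart} and Nau and McCardle \cite{nau}, and it underlies the dual reduction of Myerson \cite{myerson}. Brooks and Du \cite{brooksdu} use dual reductions to simplify robust mechanisms, and revenue guarantees over coarse equilibria are studied in \cite{bdz,zhang}. Our additional step uses permissionlessness: an LP can hold any number of independent copies of the dual strategy. This reduces an arbitrary mechanism to a single sequence of numbers, and we solve the resulting extremal problem exactly.

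Our constructions are Cournot games. The behavior of no-regret play under linear demand, which gives Theorem \ref{thm:unknown}, is due to Nadav and Piliouras \cite{nadavpiliouras}. Theorem \ref{thm:ce} strengthens the Nash result of \cite{sybils} by a first-order argument of the kind used in \cite{neyman,ui} to prove uniqueness of correlated equilibrium. A gap between correlated and coarse correlated equilibria in one fixed game, the first-price auction, appears in \cite{feldman}.

\section{Model Setup}

We use the market of \cite{macrapis}. A constant product pool holds $d$ units of a risky asset with initial price $p_0$ and an equal value of the num\'eraire. The trading fee is fixed. Over the life of the pool, inelastic traders pay expected fees $B>0$ as long as $d>0$, and elastic traders pay expected fees $\varphi d$. Each unit of pool value incurs LVR $A$ and opportunity cost $r$. The pool therefore generates the net revenue
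\begin{equation}\label{eq:net}
B-cd,\qquad\text{where } c=2p_0(A+r)-\varphi .
\end{equation}
As in \cite{macrapis}, we assume $c>0$. A monopolist deposits as little as possible, and we call the supremum $B$ of its profit the \emph{monopoly profit}. The utility of the elastic traders is linear in the depth of the pool. We write it as $\beta cd$, so that $\beta>0$ is their benefit per unit of net cost.

There are $N\ge2$ identical, risk-neutral LPs. We assume that their endowments never bind.

\section{Permissionless Game}

\subsection{Accounts and Mechanisms}

An account sends one message from a compact metric space $\mathcal M$, which may be finite. A message can encode a deposit, a bid, a report, or any other input to a contract. A \emph{portfolio} $a$ is a finite multiset of messages. We write $|a|$ for its number of accounts and $a+a'$ for the multiset union.

For each nonempty multiset $z$ of messages, a \emph{mechanism} specifies an expected depth $d(z)\ge0$ and the expected payoff $\pi(m,z)$, net of all costs, of an account that sent $m\in z$. We set $d(\emptyset)=0$. Anonymity is built into this notation, since payoffs depend on the messages and not on their owners. We require three properties.
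\begin{description}
\item[(M1) No subsidy.] $\sum_{m\in z}\pi(m,z)\le B-c\,d(z)$ for every nonempty $z$.
\item[(M2) Continuity.] For each fixed number of accounts, $\pi$ and $d$ are continuous in the messages.
\item[(M3) No unlimited farming.] There is an integer $K$ such that $\sum_{m\in a}\pi(m,a+a')\le0$ whenever $|a|>K$, for every $a'$.
\end{description}
The mechanism is \emph{balanced} if (M1) always holds with equality.

Property (M2) is automatic when $\mathcal M$ is finite. Property (M3) holds whenever total payouts are bounded and each account bears some minimum cost, such as gas or the cost of a minimum deposit. None of our bounds depends on $K$. The pro-rata pool with minimum deposit $\epsilon$ is the balanced mechanism with $\mathcal M=[\epsilon,B/c]$, $d(z)=\sum_{m\in z}m$ and $\pi(m,z)=m\,(B/d(z)-c)$.

\subsection{Liquidity Providers}

The LPs simultaneously choose portfolios $\mathbf a=(a_1,\dots,a_N)$, possibly empty. With $z=a_1+\dots+a_N$, the payoff of LP $i$ and the total profit are
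\[
U_i(\mathbf a)=\sum_{m\in a_i}\pi(m,z)-\tau B\,(|a_i|-1)_+,\qquad
\Pi(\mathbf a)=\sum_{i=1}^N U_i(\mathbf a),
\]
where $y_+=\max\{y,0\}$. The \emph{identity cost} $\tau B\ge0$ is paid outside the mechanism for every account after an LP's first, for instance to evade a personhood check. The permissionless case is $\tau=0$. We assume $\tau=0$ except in the three lemmas and in Theorem \ref{thm:identity}.

\subsection{Equilibrium and Price of Anarchy}

We consider distributions over profiles under which the expected number of accounts is finite and the expectations below exist. A distribution is a \emph{coarse correlated equilibrium} \cite{moulin} if
\[
\mathbb E\,U_i(\mathbf a)\ge\mathbb E\,U_i(a',\mathbf a_{-i})\qquad\text{for every LP $i$ and every portfolio $a'$}.
\]
It is a \emph{correlated equilibrium} if this also holds when $a'$ is a measurable function of $a_i$. The first notion describes long-run play without external regret, and the second long-run play without swap regret. The robust prices of anarchy of LP profit and of total welfare are
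\[
PoA_{LP}=\frac{B}{\inf_{\mathrm{CCE}}\mathbb E\,\Pi},\qquad
PoA=\frac{B}{\inf_{\mathrm{CCE}}\mathbb E\,[\Pi+\beta cd]} .
\]
We use the second only for $\beta<1$. In that case $B$ is also the supremum of total welfare.

\section{Main Results}

Let $J_N=\lfloor(N+2)^2/4\rfloor$, so that $g_N=2N/J_N$. We first show that any mechanism with a good guarantee yields a sequence that satisfies a system of inequalities. We then show when the system is infeasible, and construct a matching mechanism.

\begin{lemma}\label{lem:reduction}
Fix $\tau\ge0$, $g>0$, and a mechanism that satisfies (M3) with some $K\ge N$. Suppose that no CCE has $\mathbb E\,\Pi\le gB$. Then there are $\theta\ge0$ and real numbers $Q(1),Q(2),\dots$ with the following properties, where $w_k=kQ(k)$.
\begin{enumerate}
\item[(i)] $w_k\le1-k\tau$ for all $k\ge1$, and $w_k\le0$ for all $k>K$.
\item[(ii)] For every $(k_1,\dots,k_N)\in\{0,\dots,K+1\}^N$ with sum $k\ge1$ and with $Z$ zero entries,
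\begin{equation}\label{eq:dual}
\sum_{i=1}^N Q(k-k_i+1)>\theta\,(g-N\tau)+(1-\theta)(w_k-\tau Z).
\end{equation}
\end{enumerate}
\end{lemma}

By duality, a guarantee is certified by a single random portfolio to which the LPs could deviate. The number $Q(k)$ is the payoff of one copy of this portfolio when $k$ independent copies are present. Inequality \eqref{eq:dual} concerns the profile in which LP $i$ holds $k_i$ copies. The same sequence $Q$ appears for every division of the copies, because the mechanism cannot see who holds them.

\begin{lemma}\label{lem:sequence}
Let $K\ge N\ge4$, $\tau\ge0$ and $g=g_N+3N\tau\,\frac{N-2}{N+2}$. Then no $\theta\ge0$ and $Q$ satisfy (i) and (ii).
\end{lemma}

The source of the constant is easiest to see for even $N$ and $\tau=0$. Suppose each LP holds one position. A second position must not be attractive, so $2Q(N+1)\le Q(N)$. Now give the same $N$ positions to two randomly chosen LPs, half each. An LP who instead always holds one position earns
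\[
\frac{N-2}{N}\,Q(N+1)+\frac2N\,Q\Big(\frac N2+1\Big).
\]
If this is less than $Q(N)$, regret is strictly negative, and unprofitable outcomes can be mixed in without provoking a deviation. If it is at least $Q(N)$, the budget constraint $Q(N/2+1)\le 2/(N+2)$ gives $NQ(N)\le 8N/(N+2)^2=g_N$. The proof applies both comparisons to every number of positions from $N$ upwards.

A \emph{slot mechanism} has a single message, which requests a slot, and is described by a schedule $P$ with $kP(k)<1$. If $k$ slots are requested, the contract calls the total deposit
\[
d(k)=\frac Bc\,\big(1-kP(k)\big)
\]
in equal parts from the slots and shares all fees equally among them. By \eqref{eq:net}, each slot earns $B\,P(k)$.

\begin{lemma}\label{lem:slots}
Let $N\ge2$, $\tau\ge0$ and $\eta\in(0,1)$. Define
\begin{gather*}
t=(1-\eta)\min\Big\{\tau,\frac1{3N}\Big\},\qquad s=\frac{1-\eta-3Nt}{J_N},\qquad \alpha=(1-\eta)(2s+3t),\\
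P(k)=\max\big\{\alpha-s(k-N)-t(k-N)_+,\,-\eta\big\}.
\end{gather*}
The slot mechanism with schedule $P$ is a balanced mechanism. In every CCE, almost surely, exactly $N$ slots are requested and
\[
\Pi=(1-\eta)^2\Big(g_N+(1-g_N)\min\{1,3N\tau\}\Big)B.
\]
\end{lemma}

For $\tau=0$ the payoff per slot is linear in $k$ down to its floor, and it crosses zero just below $k=N+2$. Fees are still proportional to deposits. The difference from the usual pool is that positions are indivisible and the contract sets their size. The three lemmas give our main result.

\begin{theorem}\label{thm:main}
Let $N\ge2$. Every mechanism satisfying (M1)--(M3) has a CCE with $\mathbb E\,\Pi\le g_NB$. For every $\delta>0$ there is a balanced slot mechanism, depending on $N$, $B$ and $c$, with $\mathbb E\,\Pi\ge(g_N-\delta)B$ in every CCE. Hence
\[
\inf_{\text{mechanisms}}PoA_{LP}=\frac{\lfloor (N+2)^2/4\rfloor}{2N}.
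\]
\end{theorem}

Theorem \ref{thm:main} shows that the linear loss of \cite{macrapis} survives every redesign within our class, if the design has to work for all no-regret play. The possible improvement over the pro-rata equilibrium is a factor of less than eight. The theorem concerns the worst CCE, and it does not say that a particular learning algorithm reaches it.

The first half of the theorem uses (M1) only through the inequality $\sum_{m\in z}\pi(m,z)\le B$. It therefore applies to any anonymous system that satisfies (M2) and (M3) and in which identical participants can jointly earn at most $B$. Under these conditions it also covers pools with concentrated liquidity or dynamic fees, auction-managed pools \cite{amamm}, and airdrops.

Next, we include the elastic traders, who gain from the liquidity that competition creates.

\begin{theorem}\label{thm:total}
Let $N\ge2$ and $\beta<1$. Then
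\[
\inf_{\text{mechanisms}}PoA=\frac{1}{\beta+(1-\beta)g_N}.
\]
\end{theorem}

The Nash equilibrium of the pro-rata pool has total welfare $(\beta+(1-\beta)/N)B$. The constant in the $O(1)$ bound of \cite{macrapis} thus tends to $1/\beta$, and by Theorem \ref{thm:total} no mechanism has a better robust guarantee in the limit. As in \cite{macrapis}, welfare counts LP profits and the trading utility of elastic traders. Revenue that a mechanism diverts elsewhere is not counted.

The slot mechanism depends on $N$, which the designer of an open system may not know. This knowledge is worth at most a factor of two.

\begin{theorem}\label{thm:unknown}
For every $\bar N\ge2$ and $\eta\in(0,1)$ there is a balanced mechanism such that, for each $N\in\{2,\dots,\bar N\}$, every CCE has
\[
\mathbb E\,\Pi=(1-\eta)\frac{4N}{(N+1)^2}\,B>(1-\eta)\frac{g_N}{2}\,B.
\]
\end{theorem}

We do not know whether one mechanism can approach $g_N$ for all $N\le\bar N$ at once. The choice of solution concept matters much more than knowledge of $N$.

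\begin{theorem}\label{thm:ce}
For every $\bar N\ge2$ and $\delta>0$ there is a balanced mechanism such that, for each $N\in\{2,\dots,\bar N\}$, a Nash equilibrium exists and every correlated equilibrium has $\mathbb E\,\Pi\ge(1-\delta)B$.
\end{theorem}

The mechanism imposes a soft cap, beyond which returns fall steeply. An LP who reconsiders each of its own positions separately will stay below the cap. An LP who only compares its record with fixed positions need not do so, and by Theorem \ref{thm:main} the same mechanism has a CCE with profit below $8B/(N+4)$. In particular, Theorem \ref{thm:main} cannot be extended to correlated or Nash equilibria.

The other way to avoid the loss is to make duplicate accounts costly. Let $G(N,\tau)$ be the supremum over mechanisms of $\inf_{\mathrm{CCE}}\mathbb E\,\Pi/B$ when the identity cost is $\tau B$.

\begin{theorem}\label{thm:identity}
Let $N\ge2$. If $\tau\ge\frac1{3N}$, then $G(N,\tau)=1$. If $0\le\tau\le\frac1{3N}$, then
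\[
g_N+3N\tau\,(1-g_N)\;\le\;G(N,\tau)\;\le\;g_N+3N\tau\,\frac{N-2}{N+2}.
\]
In particular, $0\le G(N,\tau)-\min\{1,3N\tau\}\le g_N$ for all $\tau\ge0$.
\end{theorem}

The quantity $N\tau$ is the cost of a duplicate account relative to the fair share $B/N$. In a large pool, the optimal guarantee is three times this ratio, until it reaches the whole monopoly profit. An identity check therefore need not be perfect to remove the loss. However, a check whose evasion cost is negligible relative to $B/N$ recovers a negligible part of it.

\section{Loss-Versus-Rebalancing Rebating}

Suppose the AMM recovers a fraction $\kappa\in[0,1)$ of the LVR, where $A>0$. The net cost of depth becomes $c(\kappa)=2p_0((1-\kappa)A+r)-\varphi$, which we assume to be positive. In \cite{macrapis} the pro-rata rule stays fixed as $\kappa$ changes. We let the designer choose a new mechanism for each $\kappa$.

\begin{corollary}\label{cor:profit}
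The optimal CCE guarantee for LP profit is $g_NB$ for every such $\kappa$.
\end{corollary}

No way of distributing the recovered value among the accounts improves the optimal guarantee. We next consider the LVR that remains, $L=2p_0(1-\kappa)A\,d$. Write
\[
\Lambda(\kappa)=\frac{2p_0(1-\kappa)A}{c(\kappa)}.
\]

\begin{corollary}\label{cor:lvr}
Every balanced mechanism has a CCE with
\[
\mathbb E\,L\ge(1-g_N-q)\,\Lambda(\kappa)B,
\]
where $q$ is the probability in that CCE that no LP participates. Among balanced mechanisms in which some LP participates almost surely in every CCE, the infimum of the worst-case expected LVR is $(1-g_N)\Lambda(\kappa)B$.
\end{corollary}

The pro-rata equilibrium has LVR $(1-1/N)\Lambda(\kappa)B$. Within this class, a redesign can therefore guarantee to save only a fraction $O(1/N)$ of it. Moreover,
\[
\frac{\Lambda(\kappa)}{\Lambda(0)}=(1-\kappa)\,\frac{c(0)}{c(\kappa)}\ge1-\kappa,
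\]
and $\Lambda$ is strictly increasing exactly when $\varphi>2p_0r$. The less than proportional effect of rebates found in \cite{macrapis} thus holds for optimal mechanisms as well. If fees from elastic traders exceed the opportunity cost of capital, a rebate raises the lowest achievable worst-case LVR.

\section{Appendix}

Throughout, we choose the unit of account so that $B=1$.

Let $\mathcal P_n$ be the set of portfolios with at most $n$ accounts. It is a finite disjoint union of symmetric powers of $\mathcal M$, and hence a compact metric space. By (M2), payoffs are continuous on $\mathcal P_n^N$. We use the theorem of Glicksberg \cite{glicksberg}: a game with finitely many players, compact metric action spaces and continuous payoffs has a mixed Nash equilibrium. In particular, such a two-player zero-sum game has a value and optimal mixed strategies.

\paragraph{Existence of equilibria.}
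Restrict each LP to $\mathcal P_K$ and take a mixed Nash equilibrium. Each LP earns at least $0$, because the empty portfolio is available. By (M3), a portfolio outside $\mathcal P_K$ earns at most $0$. So this is also a Nash equilibrium of the unrestricted game. Averaging it over all permutations of the LPs gives a symmetric CCE with $\mathbb E\,\Pi\ge0$, which we call $\sigma_0$.

\subsection{Proof of Lemma \ref{lem:reduction}}

\paragraph{Step 1: an auxiliary zero-sum game.}
The minimizer chooses a profile $\mathbf a\in\mathcal X=\mathcal P_{K(K+1)}^N$. The maximizer chooses either a symbol $*$ or a nonempty portfolio $\xi\in\mathcal P_K$. The payoff is
\[
F(\mathbf a,*)=\Pi(\mathbf a)-g,\qquad
F(\mathbf a,\xi)=\sum_{i=1}^N U_i(\xi,\mathbf a_{-i})-\Pi(\mathbf a).
\]
We claim that the value is positive. Otherwise there is a distribution $\sigma$ on $\mathcal X$ with $\mathbb E_\sigma\Pi\le g$ and $\mathbb E_\sigma F(\mathbf a,\xi)\le0$ for all $\xi$. Since $F$ is invariant under permutations of the LPs, we may take $\sigma$ to be symmetric. Then no LP gains by deviating to a nonempty portfolio in $\mathcal P_K$.

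If $\mathbb E_\sigma\Pi<0$, replace $\sigma$ by the mixture of $\sigma$ and $\sigma_0$ whose expected profit is $0$. The mixture is still symmetric and immune to the same deviations. In either case $0\le\mathbb E_\sigma\Pi\le g$, so by symmetry every LP earns at least $0$. The empty portfolio and the portfolios outside $\mathcal P_K$ earn at most $0$. Hence $\sigma$ is a CCE with profit at most $g$, contrary to the hypothesis.

The maximizer therefore has a mixed strategy $\nu$ with $\int F(\mathbf a,\cdot)\,d\nu>0$ for all $\mathbf a\in\mathcal X$. At the empty profile $F(\mathbf a,*)=-g<0$, so $\nu(*)<1$. Let $\theta=\nu(*)/(1-\nu(*))$, and let $\mu$ be $\nu$ conditioned on choosing a portfolio. Dividing by $1-\nu(*)$ gives
\begin{equation}\label{eq:smooth}
\sum_{i=1}^N\mathbb E_{\xi\sim\mu}\,U_i(\xi,\mathbf a_{-i})>\theta g+(1-\theta)\,\Pi(\mathbf a)\qquad\text{for all }\mathbf a\in\mathcal X.
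\end{equation}

\paragraph{Step 2: independent copies.}
Let $\xi_1,\xi_2,\dots$ be independent draws from $\mu$, and define
\[
Q(k)=\mathbb E\sum_{m\in\xi_1}\big(\pi(m,\xi_1+\dots+\xi_k)-\tau\big).
\]
This is finite by (M2) and compactness. By exchangeability, $w_k=kQ(k)$ is the expected sum of $\pi-\tau$ over all accounts in $\xi_1+\dots+\xi_k$. There are at least $k$ such accounts. Hence (M1) gives $w_k\le1-k\tau$, and (M3) gives $w_k\le0$ for $k>K$. This proves (i).

Now take $(k_1,\dots,k_N)$ as in (ii). Divide $\xi_1,\dots,\xi_k$ into consecutive groups of sizes $k_1,\dots,k_N$, and let $a_i$ be the union of group $i$. Then $\mathbf a\in\mathcal X$. Since
\[
U_i(\mathbf a)=\sum_{m\in a_i}\big(\pi(m,z)-\tau\big)+\tau\,\mathbf 1\{a_i\ne\emptyset\},
\]
we have $\mathbb E\,\Pi(\mathbf a)=w_k+\tau(N-Z)$. If LP $i$ deviates to a fresh draw from $\mu$, it holds one of $k-k_i+1$ independent draws. Its expected payoff is then $Q(k-k_i+1)+\tau$. Taking expectations in \eqref{eq:smooth} yields
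\[
\sum_{i=1}^N Q(k-k_i+1)+N\tau>\theta g+(1-\theta)\big(w_k+\tau(N-Z)\big),
\]
which is \eqref{eq:dual}. \qed

\subsection{Proof of Lemma \ref{lem:sequence}}

Suppose that $\theta$ and $Q$ satisfy (i) and (ii). Put $h=g-N\tau$ and $\rho=\frac{N+2}{2N}$. Then
\[
h=g_N+2N\tau\,\frac{N-4}{N+2}>0,\qquad
\rho h=\frac{N+2}{J_N}+(N-4)\tau,\qquad
1-\rho=\frac{N-2}{2N}.
\]

\paragraph{Step 1: $0<\theta\le1$ and $w_N>h$.}
Apply \eqref{eq:dual} with all $k_i=K+1$. By (i), the left side is at most $0$ and $w_k\le0$. If $\theta>1$, the right side is at least $\theta h>0$, which is impossible. So $\theta\le1$.

Next apply \eqref{eq:dual} with all $k_i=1$. It reads $w_N>\theta h+(1-\theta)w_N$, that is, $\theta(w_N-h)>0$. Hence $\theta>0$ and $w_N>h$.

\paragraph{Step 2: two LPs hold everything.}
Let $N\le k\le K$, and apply \eqref{eq:dual} to the vector $(\lfloor k/2\rfloor,\lceil k/2\rceil,0,\dots,0)$, for which $Z=N-2$. The left side is
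\[
(N-2)\,Q(k+1)+Q(\lfloor k/2\rfloor+1)+Q(\lceil k/2\rceil+1).
\]
We have $J_N=(\lfloor N/2\rfloor+1)(\lceil N/2\rceil+1)$. So by (i), the last two terms add up to at most
\[
\frac1{\lfloor N/2\rfloor+1}+\frac1{\lceil N/2\rceil+1}-2\tau=\frac{N+2}{J_N}-2\tau .
\]
Using $(1-\theta)\tau Z\le(N-2)\tau$, we obtain
\begin{equation}\label{eq:two}
(N-2)\,Q(k+1)>(\theta-\rho)\,h+(1-\theta)\,w_k\qquad\text{for }N\le k\le K.
\end{equation}

\paragraph{Step 3: the case $\theta\ge\rho$.}
By \eqref{eq:two}, $w_k>0$ implies $w_{k+1}>0$. Since $w_N>0$, induction gives $w_{K+1}>0$. This contradicts (i).

\paragraph{Step 4: the case $\theta<\rho$.}
We show by induction that $w_k>h$ for $N\le k\le K+1$. Step 1 gives this for $k=N$. Suppose it holds for some $k\le K$. The right side of \eqref{eq:two} equals $(1-\rho)w_k+(\rho-\theta)(w_k-h)$, which is at least $(1-\rho)w_k$. Therefore
\begin{equation}\label{eq:half}
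Q(k+1)>\frac{w_k}{2N}.
\end{equation}
If $k+1\ge2N$, then \eqref{eq:half} gives $w_{k+1}>w_k>h$.

Otherwise let $j=k+1-N$, so that $1\le j<N$. Apply \eqref{eq:dual} to the vector with $j$ entries equal to $2$ and $N-j$ entries equal to $1$. Its sum is $k+1$, and we get
\[
j\,Q(k)+(N-j)\,Q(k+1)>\theta h+(1-\theta)\,w_{k+1}.
\]
By \eqref{eq:half} and $k\ge N$, we have $Q(k)=w_k/k<2Q(k+1)$. The left side is thus less than $(N+j)\,Q(k+1)=w_{k+1}$. It follows that $\theta(w_{k+1}-h)>0$, and so $w_{k+1}>h$.

This completes the induction. In particular $w_{K+1}>0$, which again contradicts (i). \qed

\subsection{Proof of Lemma \ref{lem:slots}}

We have $s,t\ge0$ and $s+t>0$, so $0<\alpha<2s+3t$. Write $P_0(k)=\alpha-s(k-N)-t(k-N)_+$, so that $P=\max\{P_0,-\eta\}$.

\paragraph{Feasibility.}
For integers $k\ge1$ we have $k(N+2-k)\le J_N$. Since $N\ge2$, we also have $k\,(3-(k-N)_+)\le3N$. Hence
\[
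kP_0(k)\le s\,k(N+2-k)+t\,k\big(3-(k-N)_+\big)\le sJ_N+3Nt=1-\eta .
\]
So $d(k)>0$, and (M1) holds with equality. Property (M2) is vacuous. Property (M3) holds because $P(k)<0$ for all large $k$.

\paragraph{Equilibria.}
Consider a profile in which LP $i$ requests $k_i$ slots. Put
\[
k=\sum_i k_i,\qquad y_i=k_i-1\ge-1,\qquad j=k-N=\sum_i y_i,\qquad S=\sum_i(y_i)_+ .
\]
Summed over the LPs, the gain from deviating to exactly one slot is
\[
\Delta=\sum_i P(k-y_i)-kP(k)+\tau S.
\]
Every CCE has $\mathbb E\,\Delta\le0$. We show that $\Delta\ge0$ at every profile, with equality only if $j=0$ and $\tau S=0$.

If $P(k)=-\eta$, then $j>0$, because $P_0(k)\ge\alpha>0$ for $k\le N$. Since $P\ge-\eta$, we get $\Delta\ge j\eta>0$. Otherwise $P(k)=P_0(k)$. Since $P\ge P_0$,
\begin{align*}
\Delta&\ge\sum_i\big(P_0(k-y_i)-P_0(k)\big)-jP_0(k)+\tau S\\
&=sj+t\sum_i\big(j_+-(j-y_i)_+\big)-jP_0(k)+\tau S .
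\end{align*}

Suppose $j<0$. Then $j-y_i\le0$ for all $i$, so the last sum vanishes. Thus $\Delta\ge|j|\,(\alpha+s|j|-s)\ge|j|\,\alpha>0$.

Suppose $j\ge0$. Then the last sum is $\sum_i\min\{y_i,j\}=j-\sum_i(y_i-j)_+$. Moreover,
\[
S-\sum_i(y_i-j)_+=\sum_i\min\{(y_i)_+,j\}\ge\min\{S,j\}=j.
\]
Write $\tau S=tS+(\tau-t)S$ and use $P_0(k)=\alpha-(s+t)j$. This gives
\[
\Delta\ge j\,\big((s+t)(j+1)+t-\alpha\big)+(\tau-t)S\ge j\,(2s+3t-\alpha)+(\tau-t)S.
\]
Both terms on the right are nonnegative. The first is positive unless $j=0$. The second is positive unless $\tau S=0$, because $t<\tau$ whenever $\tau>0$.

In every CCE we therefore have $k=N$ and $\tau S=0$ almost surely, so $\Pi=N\alpha$. With $x=\min\{1,3N\tau\}$,
\[
N\alpha=(1-\eta)^2\Big(\frac{2N(1-x)}{J_N}+x\Big)=(1-\eta)^2\big(g_N+(1-g_N)x\big),
\]
as claimed. \qed

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:identity}}

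Take any mechanism and any $\tau\ge0$. Property (M3) is preserved when $K$ increases, so we may assume $K\ge N$. For $N\ge4$, Lemmas \ref{lem:reduction} and \ref{lem:sequence} show that some CCE has
\[
\mathbb E\,\Pi\le g_N+3N\tau\,\frac{N-2}{N+2}.
\]
For $N\in\{2,3\}$ we have $g_N=1$, and $\sigma_0$ satisfies this bound by (M1). For every $N$, the CCE $\sigma_0$ also shows that $G(N,\tau)\le1$.

Letting $\eta\to0$ in Lemma \ref{lem:slots} gives $G(N,\tau)\ge g_N+(1-g_N)\min\{1,3N\tau\}$. These bounds together prove Theorem \ref{thm:identity}, and the case $\tau=0$ proves Theorem \ref{thm:main}. The inequality in \eqref{eq:gN} follows from $4J_N\ge(N+1)(N+3)>N(N+4)$. \qed

\subsection{Proof of Theorem \ref{thm:total}}

By (M1), $cd\le1-\Pi$ at every nonempty profile, and this also holds at the empty profile. Hence
\[
\Pi+\beta cd\le\beta+(1-\beta)\,\Pi .
\]
The CCE of Theorem \ref{thm:main} therefore has expected welfare at most $\beta+(1-\beta)g_N$. In a balanced mechanism the displayed inequality is an equality at every nonempty profile. So every CCE of the mechanism in Lemma \ref{lem:slots} has welfare $\beta+(1-\beta)(1-\eta)^2g_N$. Letting $\eta\to0$ completes the proof. \qed

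\subsection{Proof of Theorem \ref{thm:unknown}}

Let $\mathcal M=[1/(\bar N+1),1]$, and let $X$ be the sum of all messages. Define
\[
v(X)=\max\{4(1-\eta)(1-X),\,-\eta\},\qquad \pi(m,z)=m\,v(X),\qquad d(z)=\frac{1-Xv(X)}{c}.
\]
Since $Xv(X)\le1-\eta$, the depth is positive, and the mechanism is balanced and continuous. More than $\bar N+1$ accounts force $X>1$ and hence $v(X)<0$, which gives (M3).

Let $x_i$ be the sum of the messages of LP $i$. Consider the deviation to the single message $x^*=1/(N+1)\in\mathcal M$. The gain, summed over the LPs, is
\[
\Delta=x^*\sum_i v(X-x_i+x^*)-Xv(X).
\]
If $v(X)=-\eta$, then $X>1$ and $\Delta\ge\eta\,(X-Nx^*)>0$. Otherwise, bounding $v$ from below by its linear part gives
\[
\frac{\Delta}{4(1-\eta)}\ge x^*\big(N-(N-1)X-Nx^*\big)-X(1-X)=\Big(X-\frac N{N+1}\Big)^2 .
\]
Every CCE has $\mathbb E\,\Delta\le0$, so $X=N/(N+1)$ almost surely. The profit is then $(1-\eta)\,4N/(N+1)^2$. Finally, $4J_N>(N+1)^2$ gives $g_N<8N/(N+1)^2$. \qed

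\subsection{Proof of Theorem \ref{thm:ce}}

For an integer $R\ge\bar N$, let
\[
v(X)=\frac{1-X^R}{1+X^R},\qquad\text{so that}\qquad v'(X)=-\frac{2RX^{R-1}}{(1+X^R)^2}.
\]
On $[0,\infty)$ we have $|v|\le1$, $|v'|\le2R$, $X|v'(X)|\le R/2$ and $Xv(X)\le1$. Let $\eta\in(0,1)$ and $\mathcal M=[\epsilon,1]$, with $\epsilon\le1/2$ to be chosen below. With $X$ the sum of all messages, define
\[
\pi(m,z)=(1-\eta)\,m\,v(X),\qquad d(z)=\frac{1-(1-\eta)Xv(X)}{c}.
\]
This mechanism is balanced and continuous. It satisfies (M3) because more than $1/\epsilon$ accounts force $X>1$. A Nash equilibrium therefore exists.

Payoffs depend only on the totals $x_i$ of the LPs. The feasible totals are $\{0\}\cup[\epsilon,\infty)$, since any $x\ge\epsilon$ can be sent as $\lceil x\rceil$ equal messages.

\paragraph{The candidate outcome.}
Fix $N\in\{2,\dots,\bar N\}$. With $y=X^R$, let
\[
H(X)=v(X)+\frac{Xv'(X)}{N}=\frac{N(1-y^2)-2Ry}{N(1+y)^2}.
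\]
The numerator is strictly decreasing in $y$. It is positive at $y=1/(2R)$ and negative at $y=N/(2R)$. So $H$ has a unique zero $X^*$, is positive before it and negative after it, and
\[
\frac1{2R}<(X^*)^R<\frac N{2R}.
\]
In particular $X^*<1$ and
\begin{equation}\label{eq:ceprofit}
X^*v(X^*)\ge(2R)^{-1/R}\Big(1-\frac{\bar N}{R}\Big).
\end{equation}
Put $x^*=X^*/N$. For $\mathbf x\in[0,\infty)^N$ with sum $X$, define
\begin{align*}
\Psi(\mathbf x)&=\sum_i(x^*-x_i)\big(v(X)+x_iv'(X)\big)\\
&=(X^*-X)\,H(X)+|v'(X)|\Big(\sum_i x_i^2-\frac{X^2}{N}\Big).
\end{align*}
Both terms in the second line are nonnegative, and $\Psi$ vanishes only at $(x^*,\dots,x^*)$. The function $\Psi$ is continuous, and it tends to infinity with $X$ because $H(X)\to-1$. It therefore has a positive minimum $\psi$ on the closed set $E=\{\mathbf x: x_i=0\text{ for some }i\}$.

Neither $x^*$ nor $\psi$ depends on $\epsilon$. We choose $\epsilon$ so that $\epsilon\le x^*$ and $2R\epsilon<\psi$ for each of the finitely many values of $N$.

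\paragraph{Correlated equilibria.}
Take any correlated equilibrium and any LP $i$. For $u\in(0,1)$, the LP can replace each total $x_i>0$ by $x_i+u(x^*-x_i)\ge\epsilon$. Divide the resulting equilibrium inequality by $(1-\eta)u$ and let $u\to0$. The derivative of $x\,v(x+Y)$ in $x$ is bounded by $1+R/2$ for all $x,Y\ge0$, and $\mathbb E\,x_i<\infty$. Dominated convergence gives
\[
\mathbb E\Big[\mathbf 1\{x_i>0\}\,(x^*-x_i)\big(v(X)+x_iv'(X)\big)\Big]\le0.
\]
The LP can also replace $x_i=0$ by $\epsilon$. Hence $\mathbb E[\mathbf 1\{x_i=0\}\,v(X+\epsilon)]\le0$, and since $|v'|\le2R$,
\[
\mathbb E\big[\mathbf 1\{x_i=0\}\,x^*v(X)\big]\le2R\epsilon\,x^*\Pr[x_i=0].
\]
Adding both inequalities over all $i$ and using $Nx^*<1$, we obtain
\[
\psi\Pr[E]\le\mathbb E\,\Psi\le2R\epsilon\Pr[E].
\]
Since $2R\epsilon<\psi$, we have $\Pr[E]=0$, and then $\mathbb E\,\Psi=0$. Every LP thus has total $x^*$ almost surely, and $\Pi=(1-\eta)X^*v(X^*)$. By \eqref{eq:ceprofit}, this is at least $1-\delta$ for all $N\le\bar N$ when $R$ is large and $\eta$ is small. \qed

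\subsection{Proof of Corollaries \ref{cor:profit} and \ref{cor:lvr}}

A rebate replaces $c$ by $c(\kappa)>0$ and leaves $B$ unchanged. The guarantee in Theorem \ref{thm:main} does not depend on $c$, which proves Corollary \ref{cor:profit}.

In a balanced mechanism, $c(\kappa)\,d=\mathbf 1\{z\ne\emptyset\}-\Pi$ at every profile. Hence
\[
\mathbb E\,L=\Lambda(\kappa)\,\big(1-q-\mathbb E\,\Pi\big).
\]
The CCE of Theorem \ref{thm:main} has $\mathbb E\,\Pi\le g_N$, which gives the lower bound in Corollary \ref{cor:lvr}. For the mechanism of Lemma \ref{lem:slots}, every CCE has $q=0$ and $\mathbb E\,\Pi=(1-\eta)^2g_N$. Letting $\eta\to0$ shows that the bound is tight. \qed

\end{document}
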